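# A Single Bit Flip Can Make the Sample Complexity of ReLU Networks Linear in Their Memory Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Grama showed that fault-tolerant PAC learning can require a number of samples linear in the number of possible faults. Their example uses a purpose-built fault model, and they proved a much better bound for edge deletions in threshold networks. We show that the linear lower bound is attained by a standard hardware fault: one adversarial flip of one stored bit.

Consider fully connected ReLU networks with $W$ parameters, each stored as a $b$-bit two's complement word, evaluated exactly on unrestricted real inputs. Suppose there are two hidden layers, the first has $N\ge2$ units, the width of the second lies between $CN$ and the input dimension, and $b\ge C+\log_2N$, where $C$ is an absolute constant. For learners confined to this architecture and small $\epsilon,\delta$, the realizable sample complexity is $\Theta((Wb+\log(1/\delta))/\epsilon)$. With infinite words, the same networks are not learnable. In contrast, ReLU networks with one hidden layer and threshold networks of any depth have sample complexity bounded independently of $b$.

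## 1. Introduction

A deployed neural network is a string of bits in memory, and those bits can change. Rakin et al. (2019) found that a few well-chosen flips can ruin an accurate quantized network. It is therefore natural to ask how much data is needed to train a network whose predictions survive such a change.

Wu, Wang and Grama (2024) introduced *fault-tolerant PAC learning* to study questions of this kind. A model is charged for an example whenever some permitted fault makes it misclassify that example. With at most $B$ faults per model, they bound the sample complexity by $\tilde O(B\cdot\mathsf{VC}(\mathcal H)/\epsilon^2)$, and they construct a fault model requiring $\Omega(B)$ samples. For edge deletions in threshold networks, they obtain a bound polynomial in the network size even when $B$ is exponential. They leave ReLU activations and precision errors for future work.

One might conclude that linear dependence on $B$ arises only from artificial faults. This paper shows that it arises from a single bit flip. Here $B=Wb+1$, counting the fault-free run. Without faults, ReLU networks with $L$ hidden layers have VC dimension $O(WL\log W)$ regardless of $b$ (Bartlett et al., 2019), so the question is whether a flip introduces a dependence on the word length.

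**Our contributions.** We study fully connected ReLU networks with $d$ inputs and at least two hidden layers. The first hidden layer has $N\ge2$ units and is narrower, by a large constant factor, than both the input and the second hidden layer. Any further hidden layers have at least eight units, and $b\ge\log_2N+C$ for an absolute constant $C$. For sufficiently small $\epsilon$ and $\delta$, we prove the following.

1. Every learner that outputs a network of the given architecture needs $\Omega((dNb+\log(1/\delta))/\epsilon)$ samples, even if some network has zero fault-tolerant risk. This is optimal whenever $W=O(dN)$. For $b=\infty$, no finite sample suffices.
2. For fixed $N$ and $\delta$, finite $b$ and $W=O(dN)$, the agnostic sample complexity is $\Theta(Wb/\epsilon^2)$.

In these regimes, counting all $2^{Wb}$ memory contents is an optimal analysis. Our hard distributions use inputs of magnitude of order $2^b$, and evaluation is exact.

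We also give bounds independent of $b$, for all widths, when there is only one hidden layer, when the activations are thresholds, or when the faults are deletions. Two hidden layers is thus the smallest depth at which the phenomenon occurs.

**Related work.** The closest result is Lemma 2 of Wu et al. (2024). It adapts a lower bound of Montasser et al. (2019) for proper robust learning, and it relies on assigning a specially chosen fault set to each hypothesis. Our final averaging step is of the same kind, but the hypotheses and their faults are fixed by the architecture and the number format.

For perturbations of the *input*, much better bounds are known. Allowing $B$ perturbations increases the VC dimension of the loss class by a factor logarithmic in $B$ (see Bhattacharjee et al., 2023). Learners with unrestricted outputs attain ordinary PAC rates (Hanneke & Shaeiri, 2026). In strategic classification, learnability is preserved when hypotheses and perturbations are definable by real arithmetic and exponentiation (Filmus et al., 2026).

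For perturbations of the *weights*, Tsai et al. (2021) give generalization bounds under norm constraints, Wurm (2026) studies the complexity of verification, and Bacellar et al. (2026) compare the resilience of number formats. Doron-Arad and Mossel (2026, Appendix D) give a sample lower bound linear in a rounding precision $q$, in a model without faults and at error below $1/(q+1)$. We know of no earlier sample lower bound for weight bit flips that grows with the word length.

Storing labels in the binary digits of weights is the idea behind bit extraction (Bartlett et al., 1998; 2019). There, reading more digits requires a larger network. In our construction the adversary's flip reads the digit, so a fixed network suffices.

## 2. Problem Formulation

**Stored networks.** Let $b\in\{2,3,\dots\}\cup\{\infty\}$. A word with bits $(\beta_k)_{0\le k<b}$ stores the number
$$-\beta_0+\sum_{1\le k<b}\beta_k2^{-k}\in[-1,\gamma],\qquad \gamma=1-2^{1-b},$$
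with the convention $2^{-\infty}=0$. Flipping bit $k$ changes this number by $\pm2^{-k}$. For $k\ge1$, the change is positive exactly when $\beta_k=0$.

An architecture has input space $\mathbb R^d$, fully connected hidden layers of widths $N=N_1,N_2,\dots,N_L$, and one output unit. Every unit has a bias. Hidden units apply $z\mapsto z_+=\max\{z,0\}$ unless stated otherwise, and the output unit applies $z\mapsto1\{z\ge0\}$. A *network* $\mathbf w$ assigns a word to each of the $W$ weights and biases, and computes a classifier $h_{\mathbf w}$.

**Fault-types.** The *bit-flip* fault set $\mathcal U(\mathbf w)$ consists of all networks that differ from $\mathbf w$ in at most one bit. No bit is protected. The faulty loss and risk are
$$\ell(\mathbf w;\mathbf x,y)=\max_{\mathbf w'\in\mathcal U(\mathbf w)}1\{h_{\mathbf w'}(\mathbf x)\ne y\},\qquad R(\mathbf w;\mathcal D)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\ell(\mathbf w;\mathbf x,y).$$
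For comparison we also consider *deletion* faults. There, $\mathcal S$ is a fixed nonempty family of edge sets, and a fault zeroes the weights in one member of $\mathcal S$.

**Sample complexity.** As in Wu et al. (2024), a learner receives i.i.d. examples and returns a network $\hat{\mathbf w}$ of the given architecture. It may be randomized. Let $\mathcal M(\epsilon,\delta)$ be the least sample size at which some learner satisfies
$$\Pr\Big[R(\hat{\mathbf w};\mathcal D)-\inf_{\mathbf w}R(\mathbf w;\mathcal D)\ge\epsilon\Big]\le\delta$$
for every $\mathcal D$. Define $\mathcal M^{\rm real}(\epsilon,\delta)\le\mathcal M(\epsilon,\delta)$ by requiring this only when some network has zero risk.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_r$ for the coordinate vectors, and $\mathsf{TV}$ for total variation distance. We use two standard results.

- **Uniform convergence.** For a set family of VC dimension $V$, a sample of size $O((V+\log(1/\delta))/\epsilon^2)$ estimates all its probabilities within $\epsilon$, with probability at least $1-\delta$ (Shalev-Shwartz & Ben-David, 2014, Thm. 6.8).
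- **Sign patterns.** Any $n$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realize at most $(8e\Delta n)^k$ vectors of signs in $\{-,0,+\}^n$. This follows from Warren's theorem (see Goldberg & Jerrum, 1995).

## 3. Main Results

### 3.1. Bounds Independent of the Word Length

We begin with three settings in which long words cause no difficulty.

**Proposition 1.** *For all widths and all $b\le\infty$, we have $\mathcal M(\epsilon,\delta)=O((V+\log(1/\delta))/\epsilon^2)$, where:*

*(a) $V=W\log W$ for one bit flip in a threshold network of any depth;*

*(b) $V=W\log W$ for one bit flip in a ReLU network with one hidden layer;*

*(c) $V=WL\log(W|\mathcal S|)$ for deletion faults in a ReLU network with $L\ge1$ hidden layers.*

*Proof.* In cases (a) and (b), the prediction is monotone in each parameter when the input and the other parameters are fixed. In (a), the parameter acts only through the binary output of one unit, and that output is monotone in it. In (b), the output pre-activation is an affine function either of the parameter or of one hidden activation that is monotone in it.

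Hence only the smallest and largest values that a parameter can take under a fault matter. Attach three real variables to each parameter: its value and these two extremes. The loss is then determined by $Q=2W$ networks, each using a prescribed variable at each position. The same holds in (c) with $Q=|\mathcal S|$, except that some positions are zero.

Fix $n$ examples. We count the sign patterns of the $nQ$ runs by the usual layerwise method (Bartlett et al., 1998).

For threshold networks, process the units in order. Given all earlier outputs, a unit with $k$ parameters evaluates $nQ$ linear forms in $3k$ variables. The total number of patterns is therefore at most $(8enQ)^{3W}$.

For ReLU networks, given the signs in earlier layers, a layer evaluates at most $nQW$ polynomials of degree at most $L+1$ in $3W$ variables. The total is at most $(8e(L+1)nQW)^{3W(L+1)}$.

Comparing these counts with $2^n$ shows that the loss class has VC dimension $O(V)$. Uniform convergence then gives the bound for empirical risk minimization. □

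### 3.2. Deeper ReLU Networks with Bit-Flip Faults

A second hidden layer removes this monotonicity, so a flip of intermediate size can be harmful while all larger and smaller flips are harmless. Our main theorem shows that no learner can avoid the resulting cost.

**Theorem 1.** *There are absolute constants $C,c_0>0$ with the following property. Consider one bit flip in a ReLU architecture satisfying*
$$L\ge2,\quad N\ge2,\quad d\ge CN,\quad N_2\ge CN,\quad N_l\ge8\ \ (3\le l\le L),\quad b\ge C+\log_2N.$$
*Let $\delta\le1/4$.*

*(i) If $b<\infty$ and $\epsilon\le c_0$, then $\mathcal M^{\rm real}(\epsilon,\delta)\ge c_0\,(dNb+\log(1/\delta))/\epsilon$.*

*(ii) If $b=\infty$ and $\epsilon\le c_0$, then $\mathcal M^{\rm real}(\epsilon,\delta)=\infty$.*

*(iii) If $b<\infty$ and $\epsilon\le c_02^{-N}$, then $\mathcal M(\epsilon,\delta)\ge c_02^{-N}dNb/\epsilon^2$.*

**Corollary 1.** *Under the assumptions of Theorem 1(i), if $W=O(dN)$, then*
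$$\mathcal M^{\rm real}(\epsilon,\delta)=\Theta\left(\frac{Wb+\log(1/\delta)}{\epsilon}\right).$$
*If also $N$ and $\delta$ are fixed and $\epsilon\le c_02^{-N}$, then $\mathcal M(\epsilon,\delta)=\Theta(Wb/\epsilon^2)$.*

*Proof.* The upper bounds are the usual union bounds over the $2^{Wb}$ networks. □

For example, $W\le4dN$ whenever $L=2$ and $N_2\le d$.

The proof of Theorem 1 uses two kinds of examples. *Calibration* examples force every low-risk network to have nearly the same first layer as a target network on a certain subspace, up to the order and signs of its units. Each *test* then magnifies one bit position. A network with that first layer can pass the test only if two of its flips have the correct relative direction. The target passes $\Omega(dNb)$ tests whose correct directions are chosen independently.

**Two probabilistic tools.** Let $\mathbf t\in[-\frac12,\frac12]^N$ have independent coordinates with density $2\cos^2(\pi x)$.

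**Fact 1.** *For all $\mathbf a\in\mathbb R^N$, we have $\mathsf{TV}(\mathbf t+\mathbf a,\mathbf t)\le\pi\|\mathbf a\|$.*

*Proof.* Let $\Phi$ be the square root of the density, extended by zero, and let $\Phi_{\mathbf a}=\Phi(\cdot-\mathbf a)$. The function $\Phi$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi$. Thus $\|\Phi_{\mathbf a}-\Phi\|_{L^2}\le\pi\|\mathbf a\|$. By Cauchy–Schwarz, $\frac12\int|\Phi_{\mathbf a}^2-\Phi^2|\le\|\Phi_{\mathbf a}-\Phi\|_{L^2}$. □

Set $\eta=1/200$. Given $\alpha>0$, call $\mathbf a\in\mathbb R^N$ *off-axis* if $1-\alpha\le\|\mathbf a\|\le4$ and $\mathbf a$ is at distance greater than $\eta$ from every $\pm\mathbf e_r$. The next lemma is an elementary relative of the theorem of Friedgut et al. (2002).

**Lemma 1.** *There is an absolute constant $\alpha\le1/16$, a power of two, such that for every $N$ there are $m=O(N)$ vectors $\boldsymbol\xi^1,\dots,\boldsymbol\xi^m\in\{\pm1\}^N$ with the following property. For every off-axis $\mathbf a$, at least $\alpha m$ indices $i$ satisfy*
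$$1+\alpha\le|\langle\boldsymbol\xi^i,\mathbf a\rangle|\le1/\alpha.\tag{1}$$

*Proof.* Fix an off-axis $\mathbf a$, and let $X=\langle\boldsymbol\xi,\mathbf a\rangle$ for a uniform sign vector $\boldsymbol\xi$. We first show that (1) holds for $\boldsymbol\xi$ with probability at least $2\alpha$.

Suppose it does not. Chebyshev's inequality gives $\Pr[|X|>1/\alpha]\le16\alpha^2\le\alpha$, so $\Pr[|X|\ge1+\alpha]\le3\alpha$. Since $\mathbb EX^8\le105\cdot4^8$, Cauchy–Schwarz shows that $\mathbb EX^2$ and $\mathbb EX^4$ are both at most $1+O(\sqrt\alpha)$. Now
$$\mathbb EX^2=\|\mathbf a\|^2\ge(1-\alpha)^2,\qquad \mathbb EX^4=3\|\mathbf a\|^4-2\|\mathbf a\|_4^4.$$
It follows that $\|\mathbf a\|_\infty^2\ge\|\mathbf a\|_4^4/\|\mathbf a\|^2\ge1-O(\sqrt\alpha)$. The squared distance from $\mathbf a$ to the nearest $\pm\mathbf e_r$ is then $\|\mathbf a\|^2-2\|\mathbf a\|_\infty+1=O(\sqrt\alpha)$. For a small absolute $\alpha$, this contradicts the choice of $\mathbf a$.

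As $\mathbf a$ varies, the sets defined by (1) are Boolean combinations of four halfspaces, so they have VC dimension $O(N)$. By uniform convergence, some list of $O(N/\alpha^2)$ sign vectors estimates all their probabilities within $\alpha$. □

**The inputs.** Fix $\alpha$ from Lemma 1, and put
$$\rho=\alpha/2,\qquad \nu=\alpha^2/16,\qquad K=1/\nu,\qquad M=1024K^2.$$
Let $D$ be the least power of two with $D\ge64KN$. Choose $C$ so large that the assumptions of Theorem 1 imply
$$D+m+2N\le d/2,\qquad N_2\ge6MN,\qquad 2^b\ge D.$$
In particular, $\gamma\ge1-\alpha$ and $b\ge6$. Let $H\in\{\pm1\}^{N\times D}$ consist of $N$ rows of a Hadamard matrix, so $HH^\top=DI$.

Every input we use has the form
$$\mathbf x(\mathbf s,\mathbf c)=K\cdot\Big(\frac{H^\top\mathbf s}{\gamma D},\ \mathbf c\Big),$$
with a *signal* $\mathbf s\in\mathbb R^N$ and a *context* $\mathbf c\in\mathbb R^{d-D}$. Among the context coordinates we reserve $m$ *calibration coordinates*, $2N$ *scale coordinates*, and $\lfloor d/4\rfloor$ disjoint *probe pairs*. Unspecified coordinates are zero.

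For any network, write the first-layer pre-activations as $K\mathbf z$. If $G$ is its weight matrix on the first $D$ input coordinates, then
$$\mathbf z=A\mathbf s+\mathbf z_0(\mathbf c),\qquad A=\frac{GH^\top}{\gamma D},$$
where $\mathbf z_0(\mathbf c)$ does not depend on $\mathbf s$. The rows of $G$ have norm at most $\sqrt D$, and $H$ has operator norm $\sqrt D$. Therefore
$$\text{every row of }A\text{ has norm at most }1/\gamma.\tag{2}$$

Let $F(\mathbf c)$ consist of $\mathbf 0$ and all displacements of $\mathbf z$ caused by flipping one bit of a weight leaving a context coordinate. This set depends on the network and on $\mathbf c$, but not on $\mathbf s$. Its difference set $F(\mathbf c)-F(\mathbf c)$ is closed under negation.

**Fact 2.** *If $A\mathbf a\in F(\mathbf c)-F(\mathbf c)$, then for every $\mathbf s$,*
$$\ell(\mathbf w;\mathbf x(\mathbf s,\mathbf c),0)+\ell(\mathbf w;\mathbf x(\mathbf s+\mathbf a,\mathbf c),1)\ge1.$$
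*Consequently, for random signals $\mathbf s^0,\mathbf s^1$,*
$$\mathbb E\,\ell(\mathbf w;\mathbf x(\mathbf s^0,\mathbf c),0)+\mathbb E\,\ell(\mathbf w;\mathbf x(\mathbf s^1,\mathbf c),1)\ge1-\mathsf{TV}(\mathbf s^0+\mathbf a,\mathbf s^1).$$

*Proof.* Write $A\mathbf a=\mathbf f-\mathbf f'$ with $\mathbf f,\mathbf f'\in F(\mathbf c)$. Apply the fault giving $\mathbf f$ to the first example, and the fault giving $\mathbf f'$ to the second. The two runs have identical first-layer pre-activations and identical later layers. They make the same prediction, so one is wrong. The second claim follows by a maximal coupling. □

**Calibration examples.** For $i\le m$, define $\boldsymbol\kappa^i\in\mathbb R^N$ by $\kappa^i_r=-1$ if $\xi^i_r=1$, and $\kappa^i_r=\gamma$ if $\xi^i_r=-1$. These values are stored as $10\cdots0$ and $01\cdots1$. Every flip of $\kappa^i_r$ therefore moves it in the direction $\xi^i_r$.

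The context $\mathbf c^i$ has value $\rho$ in calibration coordinate $i$, and value $\rho2^{-bl}$ in scale coordinate $l$, for $1\le l\le2N$. Let $\Pi_i$ be the orthogonal projection onto $(\boldsymbol\xi^i)^\perp$.

The distribution $\mathcal D_{\rm cal}$ draws $i$ and $y\in\{0,1\}$ uniformly and returns $(\mathbf x(\mathbf s^y,\mathbf c^i),y)$, where
$$\mathbf s^y=16\cdot\mathbf 1+3\boldsymbol\xi^i-\rho\boldsymbol\kappa^i+\Pi_i\mathbf t+\frac{u^y}{N}\boldsymbol\xi^i.\tag{3}$$
Here $u^y$ is independent of $\mathbf t$, with
$$u^1\text{ uniform on }[2\nu,\,2\nu+\tfrac12],\qquad u^0\text{ uniform on }[-\rho-2\nu-\tfrac12,\,-\rho-2\nu].$$
Call a network *calibrated* if its risk on $\mathcal D_{\rm cal}$ is less than $\alpha^3/8$.

**Lemma 2.** *For a calibrated network, $A$ is invertible. Each column of $A^{-1}$ lies within $\eta$ of a signed coordinate vector, and distinct columns correspond to distinct coordinates.*

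*Proof.* Call an integer $k\ge0$ *available* if $k\le2Nb$. For $b=\infty$, every $k\ge0$ is available. The calibration and scale coordinates ensure that, for all $i,r$ and available $k$, the set $F(\mathbf c^i)$ contains at least one of $\pm\rho2^{-k}\mathbf e_r$. We claim that
$$\text{no off-axis }\mathbf a\text{ has }A\mathbf a=\mathbf 0,\text{ or }A\mathbf a=2^{-k}\mathbf e_r\text{ with }k\text{ available.}\tag{4}$$

Suppose such an $\mathbf a$ exists, and let $i$ satisfy (1). Choose $\mathbf a'\in\{\pm\rho\mathbf a\}$ with $h=\langle\boldsymbol\xi^i,\mathbf a'\rangle>0$. Then $A\mathbf a'\in F(\mathbf c^i)-F(\mathbf c^i)$ and $\rho+\alpha^2/2\le h\le1/2$.

In (3), adding $\mathbf a'$ to $\mathbf s^0$ amounts to replacing $(\mathbf t,u^0)$ by $(\mathbf t+\mathbf a',u^0+h)$. The supports of $u^0+h$ and $u^1$ overlap in length $h-\rho-4\nu\ge\alpha^2/4$. These variables can thus be coupled to agree with probability at least $\alpha^2/2$. By Fact 1, the laws of $\mathbf t+\mathbf a'$ and $\mathbf t$ can be coupled to agree with probability at least $1-4\pi\rho\ge1/2$.

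Taking the two couplings independently gives $1-\mathsf{TV}(\mathbf s^0+\mathbf a',\mathbf s^1)\ge\alpha^2/4$. By Fact 2 and Lemma 1, the risk on $\mathcal D_{\rm cal}$ is at least $\alpha\cdot\frac12\cdot\alpha^2/4=\alpha^3/8$. This contradiction proves (4).

Every vector with norm in $[2,4]$ is off-axis, so (4) implies that $A$ is invertible. Put $\mathbf a_r=A^{-1}\mathbf e_r$. Row $r$ of $A$ has inner product $1$ with $\mathbf a_r$, so (2) gives $\|\mathbf a_r\|\ge\gamma\ge1-\alpha$.

If $b<\infty$, then $2^{b-1}\gamma DA$ is an integer matrix, and hence $|\det A|\ge(2^{b-1}\gamma D)^{-N}$. The norm $\|\mathbf a_r\|$ equals the $(N-1)$-dimensional volume spanned by the other rows, divided by $|\det A|$. Therefore
$$\|\mathbf a_r\|\le\gamma^{1-N}(2^{b-1}\gamma D)^N\le2^{2Nb}.$$
For both finite and infinite $b$, if $\|\mathbf a_r\|\ge2$ then some available $k$ has $\|2^{-k}\mathbf a_r\|\in[2,4]$, contrary to (4). So $\|\mathbf a_r\|<2$, and (4) with $k=0$ places $\mathbf a_r$ within $\eta$ of a signed coordinate vector.

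Finally, suppose two columns $\mathbf a_r,\mathbf a_{r'}$ correspond to the same coordinate. One of $\mathbf a_r\pm\mathbf a_{r'}$ then has norm at most $2\eta$. Its inner product with row $r$ is $1$, which contradicts (2). □

**Test examples.** Let $J=b-3$ if $b<\infty$, and let $J$ be any positive integer if $b=\infty$. A test index is a triple $\iota=(p,q,j)$ with
$$1\le p\le\lfloor N/2\rfloor,\qquad 1\le q\le\lfloor d/4\rfloor,\qquad 3\le j\le J+2.$$
Let $T$ be the number of indices. For finite $b$, we have $T\ge dNb/48$.

The context $\mathbf c_\iota$ has values $(12\cdot2^j,\,-4\cdot2^j)$ in probe pair $q$. For $v\in\{\pm1\}$, put
$$\mathbf o_\iota=16(\mathbf e_{2p-1}+\mathbf e_{2p}),\qquad \mathbf g_{\iota,v}=12(v\,\mathbf e_{2p-1}+\mathbf e_{2p}).$$
For $\mathbf t\in[-\frac12,\frac12]^N$, a *negative test* and a *positive test of orientation $v$* are, respectively,
$$\big(\mathbf x(\mathbf o_\iota+\mathbf t,\mathbf c_\iota),\,0\big)\qquad\text{and}\qquad\big(\mathbf x(\mathbf o_\iota+\mathbf g_{\iota,v}+\mathbf t,\mathbf c_\iota),\,1\big).$$
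We also use one fixed *filler* example, $(\mathbf x(4\mathbf e_1+4\mathbf e_2,\mathbf 0),1)$.

**Lemma 3.** *Every calibrated network determines a vector $\hat\sigma\in\{\pm1\}^T$ with the following property. For each $\iota$, with $v=-\hat\sigma_\iota$, there is an $\mathbf a$ such that*
$$A\mathbf a\in F(\mathbf c_\iota)-F(\mathbf c_\iota),\qquad\|\mathbf a-\mathbf g_{\iota,v}\|\le24\eta.$$

*Proof.* Let $r,r'$ index the columns of $A^{-1}$ that Lemma 2 matches to coordinates $2p-1$ and $2p$. Consider the weights from the first coordinate of probe pair $q$ into units $r$ and $r'$. Flipping their $j$th bits gives displacements $\mathbf f=\pm12\mathbf e_r$ and $\mathbf f'=\pm12\mathbf e_{r'}$. Hence there are signs $\tau,\tau'$ with
$$\|A^{-1}\mathbf f-12\tau\mathbf e_{2p-1}\|\le12\eta,\qquad\|A^{-1}\mathbf f'-12\tau'\mathbf e_{2p}\|\le12\eta.$$
Take $\hat\sigma_\iota=\tau\tau'$ and $\mathbf a=\tau'A^{-1}(\mathbf f'-\mathbf f)$. □

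**The target networks.** Lemma 3 says that a calibrated network must commit to one orientation for each test. We next show that every choice of orientations can be realized.

**Lemma 4.** *For each $\sigma\in\{\pm1\}^T$, some network $\mathbf w_\sigma$ has zero faulty loss on all calibration examples, the filler, all negative tests, and all positive tests with index $\iota$ and orientation $\sigma_\iota$.*

*Proof.* Define
$$\psi(z)=(z-1)_+-(z-3)_+-(z-11)_++2(z-16)_+-(z-21)_+,\qquad\Psi(\mathbf z)=\sum_{r=1}^N\psi(z_r).$$
The function $\psi$ is $1$-Lipschitz with range $[-3,2]$. It equals $0$ on $(-\infty,1]$, equals $2$ on $[3,11]\cup[21,\infty)$, and equals $|z-16|-3$ on $[11,21]$. It is negative only when $|z-16|<3$.

All parameters not specified below are zero. For $b=\infty$, we use terminating expansions for all values other than $1$.

*First layer.* Set $G=\gamma H$, so that $A=I$. Give calibration coordinate $i$ the outgoing weights $\boldsymbol\kappa^i$. From probe pair $q$ to unit $2p-1$, use the weights $(\omega_{pq},3\omega_{pq})$, where
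$$\omega_{pq}=\sum_{j=3}^{J+2}\frac{1-\sigma_{(p,q,j)}}2\,2^{-j}<\frac14.$$
Both weights are representable, and their contributions cancel on every test. Thus $\mathbf z=\mathbf s$ on tests and on the filler.

We claim that on every example in the lemma, with no flip or with any first-layer flip,
$$(2y-1)\Psi(\mathbf z)\ge\nu.\tag{5}$$
A first-layer flip changes only one coordinate of $\mathbf z$. Flips of biases and of weights leaving scale coordinates change it by at most $\nu$. The same holds for flips in $G$, because $\|\mathbf s\|_\infty\le29$ and $29N/(\gamma D)\le\nu$. On the filler, $\Psi=4$ and no other flip has any effect, so (5) holds. Three cases remain.

- *Calibration examples.* Here $\mathbf z=16\cdot\mathbf 1+3\boldsymbol\xi^i+\Pi_i\mathbf t+u^y\boldsymbol\xi^i/N$. We have $\|\Pi_i\mathbf t\|_\infty\le1$ and $|u^y|/N\le1/2$, and every flip moves a coordinate by at most $1/2$. So $z_r$ stays within $2$ of $16+3\xi^i_r$, where $\psi$ is linear with slope $\xi^i_r$. Without a flip, $\Psi=u^y$. A flip in $\boldsymbol\kappa^i$ increases $\Psi$, by at most $\rho$. Any other flip changes it by at most $\nu$. The ranges of $u^0$ and $u^1$ give (5).

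- *Negative tests.* Coordinates $2p-1$ and $2p$ each contribute at most $-5/2$, and the others contribute zero. After an arbitrary change to one coordinate, $\Psi\le-5/2+2=-1/2$.

- *Positive tests of orientation $\sigma_\iota$.* Coordinates $2p-1$ and $2p$ each contribute $2$, and the others contribute zero. Changing one of the others leaves $\Psi\ge1$. Now consider a flip affecting unit $2p-1$ or $2p$, whose coordinate is at distance between $11.5$ and $12.5$ from $16$. Flipping bit $j$ of its first weight from probe pair $q$ adds $12\sigma_\iota$ at unit $2p-1$, and adds $12$ at unit $2p$. Both moves lead away from $16$. The other flips of that weight have size at most $6$ or at least $24$. Flips of the second weight have size a power of two, hence at most $8$ or at least $16$. All remaining flips have size at most $\nu$. In every case the coordinate stays at distance at least $3.5$ from $16$, so $\Psi\ge2$.

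*Second layer.* We protect the rest of the network by replication, a classical device (Phatak & Koren, 1995). Write $\psi$ as a sum of six terms $\pm(z-k)_+$. For each $r$ and each term, use $M$ units with weight $1/(32K)$ from unit $r$ and bias $-k/32$. These parameters are representable since $2^b\ge D$, and each such unit outputs $(z_r-k)_+/32$. Their sum with the corresponding coefficients $\pm1/2$ is
$$Y_2=M\Psi(\mathbf z)/64.$$
By (5), we have $(2y-1)Y_2\ge16K$ with no flip or a first-layer flip.

Without a fault, the first-layer activations are at most $29K$. A flip in a second-layer parameter therefore changes one activation by at most $29K$, and changes $Y_2$ by less than $15K$. The sign of $Y_2$ survives.

*Later layers.* In each hidden layer $l\ge3$, let four units compute $(Y_{l-1})_+$ and four compute $(-Y_{l-1})_+$. Their sum with coefficients $\pm1/2$ is $Y_l=2Y_{l-1}$. The output unit has pre-activation $Y_L$.

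In a fault-free run and for each $l\ge2$, the constant $1$ and all activations of layer $l$ are at most $|Y_l|/2$. A flip in a parameter of the next layer thus changes one pre-activation by at most $|Y_l|/2$. This cannot change the sign of $Y_{l+1}$ or, when $l=L$, the prediction. □

**Proof of Theorem 1.** Draw $\sigma$ uniformly from $\{\pm1\}^T$. Let $\hat\sigma$ be the vector that Lemma 3 assigns to the learner's output, with $\hat\sigma=\mathbf 1$ if the output is not calibrated. Let $Z$ be the fraction of indices at which $\hat\sigma$ and $\sigma$ differ. Since $0\le Z\le1$,
$$\Pr[Z\ge1/8]\ge(8\,\mathbb EZ-1)/7.\tag{6}$$
It suffices to show that the failure probability, averaged over $\sigma$, exceeds $\delta$.

*Parts (i) and (ii).* Set $\theta=64\epsilon/\alpha^3$, and take $c_0$ small enough that $\theta\le1/2$. The distribution $\mathcal D_\sigma$ returns:

- the filler, with probability $1-2\theta$;
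- a draw from $\mathcal D_{\rm cal}$, with probability $\theta$;
- a test, with probability $\theta$. Its index $\iota$ and label are uniform, its noise $\mathbf t$ is as in Fact 1, and its orientation, if it is positive, is $\sigma_\iota$.

By Lemma 4, $\mathcal D_\sigma$ is realizable.

Suppose the output is calibrated and $\hat\sigma_\iota\ne\sigma_\iota$. By Lemma 3 and Facts 1 and 2, its risk conditional on test index $\iota$ is at least $\frac12(1-24\pi\eta)\ge1/4$. An uncalibrated output has risk at least $\theta\alpha^3/8$. In both cases,
$$R(\hat{\mathbf w};\mathcal D_\sigma)\ge\theta\alpha^3Z/8=8\epsilon Z.$$

If $n\le T/(4\theta)$, each index is absent from the sample with probability at least $3/4$. Given its absence, its sign is independent of the output. Hence $\mathbb EZ\ge3/8$, and by (6) the learner fails with probability at least $2/7>\delta$. This proves
$$\mathcal M^{\rm real}(\epsilon,\delta)>\frac{\alpha^3T}{256\,\epsilon}.$$
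For $b=\infty$ we may take $T$ arbitrarily large, which proves (ii).

If $n\le\ln(1/(3\delta))/(2\theta)$, then with probability at least $e^{-2\theta n}\ge3\delta$ no test is drawn. Conditional on this event, $\mathbb EZ=1/2$. By (6), the failure probability is at least $3\delta\cdot3/7>\delta$. Combining the two lower bounds with $T\ge dNb/48$ proves (i).

*Part (iii).* Set $\mu=2^{-N}\alpha^3/16$ and $\zeta=16\epsilon/\mu$, and take $c_0$ small enough that $\zeta\le1/2$. With probability $1/2$, draw from $\mathcal D_{\rm cal}$. Otherwise draw $\iota$ uniformly and return:

- a negative test with $\mathbf t$ uniform on $[-\frac12,\frac12]^N$, with probability $1-\mu$;
- a positive test of orientation $v$ with $\mathbf t$ uniform on $[-\frac14,\frac14]^N$, with probability $p_v=\mu(1+\zeta\sigma_\iota v)/2$, for each $v\in\{\pm1\}$.

By Lemma 4, the optimal risk is at most $\mu(1-\zeta)/4$.

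Fix a calibrated network and an index $\iota$, and take $v=-\hat\sigma_\iota$ and $\mathbf a$ from Lemma 3. Let $\lambda_0$ be the expected loss on its negative tests, and $\lambda_v$ the expected loss on its positive tests of orientation $v$. Since $24\eta<1/4$, translating the cube of positive signals by $-\mathbf a$ places it inside the cube of negative signals. It occupies a $2^{-N}$ fraction of that cube, so the pointwise part of Fact 2 gives $2^N\lambda_0+\lambda_v\ge1$.

As $1-\mu\ge2^Np_v$, the risk conditional on $\iota$ is at least
$$(1-\mu)\lambda_0+p_v\lambda_v\ge p_v=\mu(1-\zeta\sigma_\iota\hat\sigma_\iota)/2.$$
Averaging shows that the excess risk is at least $\mu\zeta Z/2=8\epsilon Z$. An uncalibrated network has risk at least $\alpha^3/16\ge\mu$, so it satisfies the same bound.

We finish with Assouad's argument. Reversing one coordinate of $\sigma$ changes the law of one example by Kullback–Leibler divergence at most
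$$\frac{\mu\zeta}{2T}\ln\frac{1+\zeta}{1-\zeta}\le\frac{3\mu\zeta^2}{2T}.$$
Suppose $n\le T/(12\mu\zeta^2)=T\mu/(3072\epsilon^2)$. By Pinsker's inequality, the two sample laws are within total variation distance $1/4$. Every coordinate is then guessed incorrectly with probability at least $3/8$. By (6), the learner fails with probability at least $2/7>\delta$, which proves (iii). □

**Remark 1.** The lower bound charges the learner only for flips in first-layer weights. It remains valid if the learner may replace all later layers by an arbitrary measurable function that never suffers a fault. The target networks, in contrast, tolerate a flip in any layer.

## 4. Conclusion and Discussion

The improvement that Wu et al. (2024) obtained for deletions does not extend to all natural faults. In the architectures of Corollary 1, one bit flip already forces a sample size proportional to the number of faults, which is the memory size of the network up to one. The adversarial choice of the bit matters: if the bit is drawn at random, Theorem 1 of Wu et al. gives a bound independent of $b$.

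**Scope.** Our constants are large, and the examples use real inputs with a very wide range of magnitudes. The results limit distribution-free guarantees and do not predict the behavior of 8-bit networks on bounded data. The proof also uses the fixed width of the first layer, so it does not apply to a learner allowed to enlarge that layer.

**Open questions.** We have not determined whether the lower bound holds when all hidden layers have equal width, or whether the factor $2^{-N}$ in the agnostic bound can be removed. The corresponding questions for floating-point words also remain open.
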